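\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\title{\bf A double-ended queue with catastrophes and repairs whose moments reach equilibrium in finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a double-ended queue with unequal arrival rates that starts empty, suffers catastrophes at rate $\nu$, and restarts from zero after each repair. The repair times have an arbitrary law on $[0,\infty)$ with finite mean. We show that, for every $k$, this law can be chosen so that the first $k$ moments of the queue equal their steady-state values from a finite time on. No law achieves this for the whole distribution. For the mean, the least possible time is $1/\nu$, and exactly one law attains it. For large $k$, the infimum of the possible times is $[2k+O(k^{1/3}\log^{2/3}k)]/\nu$. If the mean repair time is fixed at any positive value, the leading term is unchanged, while the correction is positive and of exact order $\sqrt k$. The same results hold for the approximating jump-diffusion process. We finally give sharp conditions for the monotonicity of the mean.
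\end{abstract}

\section{Introduction}

A double-ended queue records the difference between the numbers of waiting passengers and waiting taxis. In the simplest case it is a random walk on the integers, with rate $\lambda$ to the right and rate $\mu$ to the left (see Conolly 1971). Di Crescenzo et al.\ (2012) added catastrophes at rate $\nu$, each followed by an exponential repair with rate $\eta$. They obtained the transient and steady-state laws of this system and of a jump-diffusion process that approximates it. Time-dependent rates were treated in Di Crescenzo et al.\ (2018).

In statistical physics the same mechanism is called resetting with a refractory period. For general refractory laws, the transform of the transient distribution is given by Evans and Majumdar (2019) and Mas\'o-Puigdellosas et al.\ (2019); see also Garc\'{\i}a-Valladares et al.\ (2023) on the relaxation to the steady state. Olsen and L\"owen (2024) obtained all transient moments of a diffusion with partial resets and refractory periods, and observed that they can be non-monotone. Assefa et al.\ (2026) derived matrix renewal equations for the moments of polynomial processes under renewal resetting. These works compute the relaxation produced by a given mechanism. Here we ask which repair law makes the relaxation fastest.

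The question is suggested by the mean found in Di Crescenzo et al.\ (2012),
\begin{equation}
 \frac{(\lambda-\mu)\eta}{(\eta+\nu)\nu}
 \Big\{1-e^{-\nu t}+\frac{\nu^2}{\eta^2}\,e^{-\nu t}(1-e^{-\eta t})\Big\}.
 \label{eq:old}
\end{equation}
As they note, it is monotone if and only if $\eta\geq\nu$. In the borderline case $\eta=\nu$ the terms in $e^{-\nu t}$ cancel, and the mean converges at rate $2\nu$, twice the rate under instantaneous repairs. Can another repair law cancel the transient part altogether after a finite time? Can it do so for $k$ moments at once, and how soon?

We prove that it can. Assume $\lambda\neq\mu$, and admit every repair law on $[0,\infty)$ with finite mean. Let $\tau_k/\nu$ be the infimum of the times from which the first $k$ moments can be made constant. Then $\tau_1=1$, $\tau_k\leq k^2$ for all $k$, and, as $k\to\infty$,
\[
 2k-O(k^{1/3})\leq \tau_k\leq 2k+O(k^{1/3}\log^{2/3}k).
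\]
Let $\tau_k(\rho)/\nu$ be the same infimum over the laws with mean $\rho/\nu$. This fixes the steady-state distribution of the queue. For each $\rho>0$ there are constants $C_1,C_2>0$, depending on $\rho$, such that for all large $k$
\[
 2k+C_1\sqrt k\leq\tau_k(\rho)\leq 2k+C_2\sqrt k .
\]

Several related ideas are known. The cancellation of the slowest mode by a choice of the initial state is the strong Mpemba effect (Klich et al.\ 2019), and Goerlich et al.\ (2024) use resetting as a protocol to hasten equilibration. Glynn and Iglehart (1988) study Markov chains whose law becomes stationary in finitely many steps. In our problem the initial state is fixed, the dynamics are time-homogeneous, and the law never becomes stationary. The optimal law for $k=1$ is classical: it is the busy period of an $M/D/\infty$ queue, whose probability of being empty is eventually constant (see Tak\'acs 1962, and Kingman 1972 for the theory of such probabilities). The lower bounds use Gauss quadrature (Szeg\H{o} 1975) and an argument of Hermite--Biehler type (Levin 1964). To our knowledge, the times $\tau_k$ and $\tau_k(\rho)$ have not been studied before.

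The paper is arranged as follows. In Section 2 we describe the model, characterize the laws that make $k$ moments constant, and give explicit examples. In Section 3 we estimate $\tau_k$ and $\tau_k(\rho)$. Section 4 covers the jump-diffusion process and the case $\lambda=\mu$. In Section 5 we extend the monotonicity criterion for (\ref{eq:old}) beyond exponential repairs.

\section{Discrete model with catastrophes and general repairs}

Let $\{N(t);\,t\geq0\}$ have state space $\{F\}\cup\mathbb Z$, with $N(0)=0$. While the system works, it moves as a random walk $\widetilde N(t)$ with rates $\lambda,\mu>0$, and catastrophes send it to the failure state $F$ at rate $\nu$. It stays in $F$ for a repair time, unaffected by further catastrophes, and then restarts from $0$. The repair times are independent of everything else and are i.i.d.\ copies of a variable $R\geq0$ with finite mean. We allow $P(R=0)>0$, and set
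\[
 S(t)=P(R>t),\qquad \rho=\nu E[R].
\]
From now on time is measured in units of $1/\nu$, so that $\nu=1$. In Sections 2 and 3 we assume $\lambda\neq\mu$.

We write $g^*(z)$ for the Laplace transform of a function or measure $g$ on $[0,\infty)$. Convolution is denoted by $*$, and $\delta_t$ is the unit mass at $t$.

\subsection{Transient moments}

Let $U$ be the renewal measure of the epochs at which the system starts working, including the epoch $0$. When $N(t)\neq F$, let $A(t)\in[0,t]$ be the time elapsed since the last such epoch. For $j\geq0$ define
\begin{equation}
 a_j(t)=\frac1{j!}\,E\big[A(t)^j\,{\bf 1}_{\{N(t)\neq F\}}\big]
 =\int_{[0,t]}e^{-(t-s)}\frac{(t-s)^j}{j!}\,U({\rm d}s).
 \label{eq:aj}
\end{equation}
In particular, $a_0(t)$ is the probability that the system is working. The length of a cycle has transform $[1-zS^*(z)]/(z+1)$. Hence
\begin{equation}
 a_j^*(z)=\frac{\Phi(z)}{z\,(z+1)^j},
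 \qquad\hbox{where}\quad \Phi(z):=\frac1{1+S^*(z)} .
 \label{eq:Phi}
\end{equation}
For $j=0$ this reads $a_0=1-S*a_0$. Since $S$ is monotone and $0\leq a_0\leq1$, the function $a_0$ is Lipschitz. For $j\geq1$ we have $a_j(0)=0$ and $a_j'=a_{j-1}-a_j$.

The moments of the queue are
\[
 M_j(t)=E\big[N(t)^j\,{\bf 1}_{\{N(t)\neq F\}}\big],\qquad j\geq1 .
\]
From $E[e^{\theta\widetilde N(t)}]=\exp\{t[\lambda(e^\theta-1)+\mu(e^{-\theta}-1)]\}$ we obtain $E[\widetilde N(t)^j]=\sum_{i=1}^jc_{ji}\,t^i/i!$, with $c_{jj}=j!\,(\lambda-\mu)^j$. Conditioning on $A(t)$ then gives
\begin{equation}
 M_j(t)=\sum_{i=1}^jc_{ji}\,a_i(t),\qquad c_{jj}\neq0 .
 \label{eq:triang}
\end{equation}

We call a repair law {\em $(k,T)$-settling} if $M_1,\ldots,M_k$ are constant on $[T,\infty)$. By (\ref{eq:triang}) this means that $a_1,\ldots,a_k$ are constant there, so the property does not depend on $\lambda$ and $\mu$. We denote by $\tau_k$ the infimum of the $T$ for which a $(k,T)$-settling law exists, and by $\tau_k(\rho)$ the same infimum among laws with mean $\rho$.

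\begin{proposition}\label{pr:crit}
A repair law is $(k,T)$-settling if and only if $\Phi=\chi^*$ for a finite signed measure $\chi$ on $[0,T]$, and this entire function has a zero of order at least $k$ at $z=-1$. In that case
\begin{equation}
 a_0(t)=a_1(t)=\cdots=a_k(t)=\frac1{1+\rho},\qquad t\geq T.
 \label{eq:equal}
\end{equation}
\end{proposition}

\begin{proof}
If the law is $(k,T)$-settling, then $a_0=a_1+a_1'$ is constant on $[T,\infty)$. Thus $\Phi(z)=z\,a_0^*(z)$ is the transform of $\chi=\delta_0+a_0'(t)\dd t$, which is carried by $[0,T]$. Moreover, $\Phi(z)/(z+1)^k$ is the transform of the compactly supported function $a_k'$, and so it is entire.

Conversely, the condition at $-1$ says that $\int s^ie^s\chi({\rm d}s)=0$ for $i<k$. Inverting (\ref{eq:Phi}), for $j\leq k$ and $t\geq T$ we get
\[
 a_j(t)=\int_{[0,T]}\Big[1-e^{-(t-s)}\sum_{i<j}\frac{(t-s)^i}{i!}\Big]\chi({\rm d}s)
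 =\Phi(0)=\frac1{1+\rho}. \qedhere
\]
\end{proof}

Entire functions with these properties are easy to write down. The difficulty is that $1/\Phi-1$ must be the transform of a survival function.

\subsection{Explicit repair laws}

For $\alpha>0$, let $\gamma=\gamma(\alpha)$ be the unique real solution of
\begin{equation}
 \int_0^\alpha e^{(\gamma-1)s}\dd s=1 .
 \label{eq:gamma}
\end{equation}
It is positive, depends smoothly on $\alpha$, and satisfies $e^{(\gamma-1)\alpha}=\gamma$. For $0<c\leq1$ we set
\begin{equation}
 f(t)=c\,e^{-ct}\,{\bf 1}_{[0,\alpha/c)}(t),\qquad
 S_{\alpha,c}=\sum_{n\geq1}f^{*n}.
 \label{eq:base}
\end{equation}
For $c=1$ this describes the busy period of the $M/D/\infty$ queue with arrival rate $1$ and service time $\alpha$. We shall need the following estimates.

\begin{lemma}\label{le:base}
$S_{\alpha,c}$ is the survival function of a repair law with $\Phi=1-f^*$ and $\rho=e^\alpha-1$. It is locally Lipschitz on $[\alpha/c,\infty)$, and
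\begin{equation}
 S_{\alpha,c}(t)\leq c\,e^{\gamma\alpha}e^{-c\gamma t}\quad(t\geq0),\qquad
 -S_{\alpha,c}'(t)\geq c^2\gamma\,e^{-c\gamma t}\quad(\hbox{a.e. }t>\alpha/c).
 \label{eq:basebounds}
\end{equation}
\end{lemma}

\begin{proof}
Since $S_{\alpha,c}(t)=c\,S_{\alpha,1}(ct)$, it suffices to treat $S=S_{\alpha,1}$. The equation $S=f+f*S$ gives $S=1$ on $[0,\alpha)$ and
\[
 S(t)=\int_{t-\alpha}^te^{-(t-s)}S(s)\dd s,\qquad t\geq\alpha .
\]
Hence $S(\alpha)=1-e^{-\alpha}$ and $S'(t)=-e^{-\alpha}S(t-\alpha)$ for a.e.\ $t>\alpha$. Thus $S$ is nonnegative and nonincreasing. Summing the series in (\ref{eq:base}) yields $\Phi$ and $\rho$.

Let $B(t)=e^{\gamma t}S(t)$. Then $1\leq B\leq e^{\gamma\alpha}$ on $[0,\alpha)$, and $B(t)=\int_0^\alpha e^{(\gamma-1)s}B(t-s)\dd s$ for $t\geq\alpha$. By (\ref{eq:gamma}), on $[\alpha,\infty)$ both $B-1$ and $e^{\gamma\alpha}-B$ solve renewal equations with nonnegative kernel and nonnegative forcing term. Therefore $1\leq B\leq e^{\gamma\alpha}$ everywhere. This gives the first bound, and also $-S'(t)\geq e^{-\alpha}e^{-\gamma(t-\alpha)}=\gamma e^{-\gamma t}$.
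\end{proof}

We can now solve the problem for the mean.

\begin{theorem}\label{th:mean}
We have $\tau_1=1$. The only $(1,1)$-settling law is $S_{1,1}$. It has $\rho=e-1$, and
\[
 M_1(t)=(\lambda-\mu)\,\min(t,1)\,e^{-\min(t,1)},\qquad t\geq0 .
\]
\end{theorem}

\begin{proof}
For $\alpha=c=1$ we have $a_0(t)=1-\int_0^tf=e^{-\min(t,1)}$. Solving $a_1'=a_0-a_1$ gives the stated mean.

Now let a law be $(1,T)$-settling. By (\ref{eq:equal}), $E[A(T)\,|\,N(T)\neq F]=1$. Since $A(T)\leq T$, we get $T\geq1$. If $T=1$, then $A(1)=1$ a.s.\ on $\{N(1)\neq F\}$, so $U$ has no mass in $(0,1]$. It follows that $a_0(t)=e^{-\min(t,1)}$, and by (\ref{eq:Phi}) this determines $S$.
\end{proof}

An explicit law is also available for any number of moments. For instance, the mean and the variance can both be made constant from time $4/\nu$ on.

\begin{proposition}\label{pr:square}
Let $k\geq1$ and $g(t)=k^{-1}e^{-t}\,{\bf 1}_{[0,k)}(t)$. There is a repair law with $\Phi=(1-g^*)^k$, and it is $(k,k^2)$-settling.
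\end{proposition}

\begin{proof}
Since $\int g<1$, the measure $B=\delta_0+\sum_{n\geq1}g^{*n}$ is finite. The function $S=g*\sum_{j=1}^kB^{*j}$ is nonnegative and integrable, and $\delta_0+S=B^{*k}$. As distributions on $\mathbb R$, we have $g'+g=k^{-1}(\delta_0-e^{-k}\delta_k)\leq k^{-1}\delta_0$. Therefore
\[
 S'+S\leq\frac1k\sum_{j=1}^kB^{*j}\leq B^{*k}=\delta_0+S .
\]
So $S'\leq\delta_0$, which means that $S(0)\leq1$ and that $S$ is nonincreasing on $[0,\infty)$. Finally, $(\delta_0-g)^{*k}$ is carried by $[0,k^2]$ and $g^*(-1)=1$. Proposition \ref{pr:crit} applies.
\end{proof}

\section{The least settling time}

Let $L_n$ be the Laguerre polynomials, which are orthonormal for the weight $e^{-x}$ on $(0,\infty)$, and let $x_n$ be the largest zero of $L_n$. We use the following facts (Szeg\H{o} 1975, Sections 5.1, 6.32 and 7.21):
\begin{gather}
 \sum_{n\geq0}L_n(x)\zeta^n=\frac{e^{-x\zeta/(1-\zeta)}}{1-\zeta}\quad(|\zeta|<1),
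 \qquad L_n'=-\sum_{m<n}L_m,\label{eq:lag1}\\
 |L_n(x)|\leq e^{x/2}\quad(x\geq0),\qquad x_n=4n-O(n^{1/3}).\label{eq:lag2}
\end{gather}

\subsection{A lower bound for all repair laws}

\begin{theorem}\label{th:lower}
For all $k\geq1$ we have $\tau_k\geq x_{\lceil k/2\rceil}$. Consequently, no repair law makes the distribution of $N(t)$ constant from a finite time on.
\end{theorem}

\begin{proof}
Take a $(k,T)$-settling law, and let $A$ be distributed as $A(T)$ given $N(T)\neq F$. By (\ref{eq:equal}), $E[A^j]=j!=\int_0^\infty x^je^{-x}\dd x$ for $j\leq k$. Let $n=\lceil k/2\rceil$ and $Q(x)=L_n(x)/(x_n-x)$, a polynomial of degree $n-1$. Since $2n-1\leq k$,
\[
 E[(x_n-A)\,Q(A)^2]=\int_0^\infty L_nQ\,e^{-x}\dd x=0,\qquad
 E[Q(A)^2]=\int_0^\infty Q^2e^{-x}\dd x>0 .
\]
As $A\leq T$, this forces $T\geq x_n$. If the distribution of $N(t)$ were constant on $[T,\infty)$, the law would be $(k,T)$-settling for every $k$. This is impossible because $x_n\to\infty$.
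\end{proof}

\subsection{Asymptotically optimal repair laws}

To match this bound we multiply the function $\Phi$ of Lemma \ref{le:base} by a factor $1+h^*$ having the required zero. The function $h$ must be so small that the survival function remains monotone. We first show that such an $h$ fits in an interval of length close to
\[
 W=W_k:=2k+8\,k^{1/3}\log^{2/3}k .
\]

\begin{lemma}\label{le:h}
There is $k_0$ with the following property. For all $k\geq k_0$, $b>0$ and $0\leq s\leq1/2$ there is a Lipschitz function $h$ on $\mathbb R$, vanishing outside $[b,\,b+W/(1-s)]$, such that $1+h^*$ has a zero of order at least $k$ at $-1$ and
\[
 |h(t)|\leq k^{-4}e^{-st},\qquad |h'(t)|\leq k^{-4}e^{-st}\quad\hbox{a.e.}
\]
\end{lemma}

\begin{proof}
The functions $\psi_n(x)=\sqrt2\,e^{-x}L_n(2x)$ are orthonormal on $(0,\infty)$ and bounded there by $\sqrt2$. By (\ref{eq:lag1}), their generating function is $\sqrt2\,(1-\zeta)^{-1}\exp\{-x(1+\zeta)/(1-\zeta)\}$. Put $y=(k^{-1}\log k)^{1/3}$, with $k$ so large that $y\leq1/2$. On the circle $|\zeta|=(1-y)/(1+y)$ we have
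\[
 \re\frac{1+\zeta}{1-\zeta}\geq y,\qquad |1-\zeta|\geq y,\qquad -\log|\zeta|\leq2y+y^3 .
\]
Cauchy's estimate thus gives, for $n\leq k$ and $x\geq W$,
\begin{equation}
 |\psi_n(x)|\leq\frac2y\,e^{ky^3-(x-2k)y}=\theta\,e^{-(x-W)y},
 \qquad \theta:=\frac{2}{y\,k^{7}}=O(k^{-20/3}).
 \label{eq:tail}
\end{equation}

First let $s=0$, and put $T=b+W$. Let $V$ be the space of functions $v(t)=e^tQ(t)$, where $Q$ is a real polynomial of degree at most $k$. Each $v\in V$ can be written as $v(t)=\sum_{n=0}^ku_n\psi_n(T-t)$, and $|u|^2:=\sum u_n^2=\int_{-\infty}^Tv^2$. By (\ref{eq:tail}) and the Cauchy--Schwarz inequality, $\int_{-\infty}^bv^2\leq|u|^2(k+1)\theta^2/(2y)$. Hence, for large $k$,
\begin{equation}
 |u|^2\leq2\int_b^Tv^2\dd t .
 \label{eq:norm}
\end{equation}
Furthermore, (\ref{eq:lag1}) and (\ref{eq:tail}) give
\begin{equation}
 |Q'(0)|=2\,\Big|\sum_{n=0}^ku_n\sum_{m<n}\psi_m(T)\Big|\leq2k\sqrt{k+1}\;\theta\,|u| .
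 \label{eq:Qprime}
\end{equation}

Let $w\in V$ represent the functional $v\mapsto Q'(0)$ for the scalar product of $L^2(b,T)$, so that
\begin{equation}
 \int_b^Te^tQ(t)\,w(t)\dd t=Q'(0)\qquad(\deg Q\leq k).
 \label{eq:riesz}
\end{equation}
Taking $v=w$ in (\ref{eq:norm})--(\ref{eq:riesz}), we see that the coefficients of $w$ satisfy $|u|\leq4k\sqrt{k+1}\,\theta$. Thus $|w|\leq4\sqrt2\,k(k+1)\,\theta=O(k^{-14/3})$ on $[b,T]$, uniformly in $b$.

Define $h_0(t)=\int_b^te^{r-t}w(r)\dd r$ on $[b,T]$, and $h_0=0$ elsewhere. The choice $Q=1$ in (\ref{eq:riesz}) gives $h_0(T)=0$, so $h_0$ is Lipschitz. Since $h_0'=w-h_0$ on $(b,T)$, we have $|h_0|+|h_0'|\leq k^{-4}$ for large $k$. Integration by parts in (\ref{eq:riesz}) yields
\[
 Q'(0)+\int e^tQ'(t)\,h_0(t)\dd t=0 .
\]
Here $Q'$ is an arbitrary polynomial of degree less than $k$. Hence $1+h_0^*$ has a zero of order at least $k$ at $-1$.

For general $s$, construct $h_0$ with $(1-s)b$ in place of $b$, and set $h(t)=(1-s)\,e^{-st}h_0((1-s)t)$. The support and the bounds are as stated. The zero at $-1$ is preserved, because $h^*(z)=h_0^*\big((z+s)/(1-s)\big)$.
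\end{proof}

We enlarge $k_0$, if necessary, so that $2Wk^{-4}\leq1/2$ for $k\geq k_0$.

\begin{lemma}\label{le:perturb}
Let $k,b,s,h$ be as in Lemma \ref{le:h}. Let $\alpha>0$, $0<c\leq1$ and $\gamma=\gamma(\alpha)$ satisfy
\begin{equation}
 \frac\alpha c\leq b,\qquad c\gamma+\frac1k\leq s,\qquad
 2k^{-4}\,(1+kc\,e^{\gamma\alpha})\leq c^2\gamma .
 \label{eq:cond}
\end{equation}
Then there is a $(k,T)$-settling repair law with
\[
 T=2b+\frac W{1-s},\qquad 1+\rho=\frac{e^\alpha}{1+h^*(0)} .
\]
\end{lemma}

\begin{proof}
We have $\int e^{st}|h|\dd t\leq2Wk^{-4}\leq1/2$. So $\kappa=\sum_{n\geq1}(-h)^{*n}$ satisfies $\int e^{st}|\kappa|\dd t\leq1$ and $\kappa=-h-h*\kappa$. It follows that $\kappa$ is Lipschitz, vanishes on $[0,b]$, and obeys $|\kappa|,|\kappa'|\leq2k^{-4}e^{-st}$. Set
\[
 S=S_{\alpha,c}+r,\qquad r=\kappa+\kappa*S_{\alpha,c}.
\]
The function $r$ is Lipschitz and vanishes on $[0,\alpha/c]$, and $r'=\kappa'+\kappa'*S_{\alpha,c}$. By (\ref{eq:cond}) and the first bound in (\ref{eq:basebounds}),
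\[
 |r(t)|,\ |r'(t)|\leq2k^{-4}\Big(1+\frac{c\,e^{\gamma\alpha}}{s-c\gamma}\Big)e^{-c\gamma t}
 \leq c^2\gamma\,e^{-c\gamma t}.
\]
The second bound in (\ref{eq:basebounds}) now shows that $S$ is nonincreasing. Also, $S(0)=c$ and $S$ tends to zero exponentially. Thus $S$ is the survival function of a law with finite mean.

Since $1+S^*=(1+S_{\alpha,c}^*)(1+\kappa^*)$, this law has $\Phi=(1-f^*)(1+h^*)$. The measure $(\delta_0-f)*(\delta_0+h)$ is carried by $[0,T]$, so Proposition \ref{pr:crit} applies. The value of $\rho$ follows from $\Phi(0)=1/(1+\rho)$.
\end{proof}

\begin{theorem}\label{th:free}
As $k\to\infty$,
\[
 2k-O(k^{1/3})\leq\tau_k\leq2k+O(k^{1/3}\log^{2/3}k).
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{th:lower} and (\ref{eq:lag2}). For the upper bound take $c=1$, $b=\alpha=k\log k/(k-1)$ and $s=2/k$. Then $\gamma=1/k$ and $e^{\gamma\alpha}\leq2$, so (\ref{eq:cond}) holds for large $k$. Lemma \ref{le:perturb} gives $\tau_k\leq W+O(\log k)$.
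\end{proof}

\subsection{Repair laws with a prescribed mean}

The laws just constructed have mean of order $k$, so the system is under repair most of the time. We now fix $\rho$, and with it the steady-state failure probability $\rho/(1+\rho)$. The lower bound will rest on the location of the zeros of $\Phi$.

\begin{lemma}\label{le:H}
For any $(k,T)$-settling law there is $\beta\in(0,1]$ such that the function
\begin{equation}
 H(x)=\frac{\Phi'(x)}{\Phi(x)}+\frac T2-\frac{k-1}{x+1}-\frac1{x+\beta}
 \label{eq:H}
\end{equation}
is nonnegative for $x>-\beta$, and $H(x)/(x+\beta)$ is nonincreasing there.
\end{lemma}

\begin{proof}
Let $-\beta\leq0$ be the abscissa of convergence of $S^*$. The identity $\Phi\,(1+S^*)=1$ extends to $\re z>-\beta$, so the entire function $\Phi$ has no zeros in this half-plane. As $\Phi(-1)=0$, we have $\beta\leq1$. By Landau's theorem, the transform of a nonnegative function is singular at its abscissa of convergence (Widder 1941, Chapter II, Section 5). Hence $\Phi(-\beta)=0$. Since $\Phi(0)\neq0$, we have $\beta>0$.

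The function
\[
 \Phi_1(z)=\frac{\Phi(z)}{(z+1)^{k-1}(z+\beta)}
\]
is therefore entire, real on the real axis, and free of zeros in $\re z>-\beta$. We have $H=\Phi_1'/\Phi_1+T/2$. Fix $x>-\beta$ and consider
\[
 \Theta(z)=e^{-Tz}\,\frac{\Phi_1(x-z)}{\Phi_1(x+z)},\qquad \re z\geq0 .
\]
It is holomorphic on this closed half-plane and has modulus $1$ on the imaginary axis. It is also bounded. Indeed, $e^{-Tz}\Phi(x-z)$ is bounded because $\chi$ is carried by $[0,T]$, we have $|1/\Phi(x+z)|\leq1+S^*(x)$, and the remaining rational factor is bounded at infinity.

By the Phragm\'en--Lindel\"of principle, $|\Theta|\leq1$. Thus, for real $\omega$,
\[
 0\geq\frac{\partial}{\partial u}\log|\Theta(u+i\omega)|\,\Big|_{u=0}=-2\re H(x+i\omega).
\]
So $\re H\geq0$ throughout $\re z>-\beta$. The Schwarz--Pick inequality for half-planes now gives $|H'(x)|\leq H(x)/(x+\beta)$ for real $x>-\beta$, which proves the monotonicity.
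\end{proof}

\begin{theorem}\label{th:fixed}
Let $\rho>0$, $\alpha_0=\log(1+\rho)$ and $\gamma_0=\gamma(\alpha_0)$. Then
\[
 \frac4{\sqrt{e\,(1+\rho)}}\leq\liminf_{k\to\infty}\frac{\tau_k(\rho)-2k}{\sqrt k}
 \leq\limsup_{k\to\infty}\frac{\tau_k(\rho)-2k}{\sqrt k}\leq4\sqrt{\alpha_0\gamma_0}\,.
\]
\end{theorem}

\begin{proof}
For the upper bound, let $k$ be large and set
\[
 c=\sqrt{\frac{\alpha_0}{\gamma_0k}},\qquad b=\frac{\alpha_0}c+1,\qquad s=c\gamma_0+\frac2k .
\]
Take $h$ from Lemma \ref{le:h}, and then put $\alpha=\alpha_0+\log(1+h^*(0))$. Since $h^*(0)=O(k^{-3})$, both $\alpha-\alpha_0$ and $\gamma(\alpha)-\gamma_0$ are $O(k^{-3})$. Hence (\ref{eq:cond}) holds for large $k$. The law given by Lemma \ref{le:perturb} has mean exactly $\rho$, and
\[
 T=2k+\frac{2\alpha_0}c+2kc\gamma_0+o(\sqrt k)=2k+4\sqrt{\alpha_0\gamma_0k}+o(\sqrt k).
\]

For the lower bound, let $D$ be any positive number greater than the lower limit. For infinitely many $k$ there is then a $(k,T)$-settling law with mean $\rho$ and $T=2k+D\sqrt k$. Let $\beta$ and $H$ be given by Lemma \ref{le:H}. On $[0,\infty)$ the function $\Phi=1/(1+S^*)$ increases from $1/(1+\rho)$ to $1$, so that
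\begin{equation}
 \frac{\Phi'}\Phi\geq0,\qquad\int_0^\infty\frac{\Phi'(x)}{\Phi(x)}\dd x=\alpha_0 .
 \label{eq:sum}
\end{equation}
Put $y=k^{-1/4}$. By (\ref{eq:H}) and (\ref{eq:sum}),
\[
 H(y)\geq\frac{ky}{1+y}-\frac1y\geq ky\,(1-2y).
\]
For $0\leq x\leq y$, Lemma \ref{le:H} bounds $H(x)$ from below, while (\ref{eq:H}) bounds it from above:
\[
 (1-2y)\,\frac{k\,(x+\beta)}{1+\beta/y}\leq H(x)\leq
 \frac{\Phi'(x)}{\Phi(x)}+\frac{D\sqrt k}2+kx+1-\frac1{x+\beta}.
\]
Fix $\xi>0$, and write $B=\beta\sqrt k$. For large $k$ we may integrate over $0\leq x\leq\xi/\sqrt k$. Using (\ref{eq:sum}), we obtain
\begin{equation}
 (1-2y)\,\frac{\xi^2/2+B\xi}{1+By}+\log\Big(1+\frac\xi B\Big)
 \leq\alpha_0+\frac{D\xi}2+\frac{\xi^2}2+\frac\xi{\sqrt k}\,.
 \label{eq:key}
\end{equation}
The right-hand side is bounded as $k\to\infty$. The first term on the left would diverge if $B\to\infty$, and the second would diverge if $B\to0$. So $B\to B_0\in(0,\infty)$ along a subsequence. Passing to the limit in (\ref{eq:key}) along it gives
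\[
 B_0\,\xi+\log\Big(1+\frac\xi{B_0}\Big)\leq\alpha_0+\frac{D\xi}2\qquad\hbox{for all }\xi>0 .
\]
For $\xi=e(1+\rho)B_0$ the logarithm exceeds $\alpha_0+1$. Therefore
\[
 \frac D2\geq B_0+\frac1{e(1+\rho)B_0}\geq\frac2{\sqrt{e(1+\rho)}}\,. \qedhere
\]
\end{proof}

The laws used for the upper bound have $P(R=0)=1-c$, so most repairs are instantaneous and a few are long. We have not determined whether the ratio in Theorem \ref{th:fixed} converges, nor the exact order of $\tau_k-2k$ in Theorem \ref{th:free}.

\section{Jump-diffusion approximation}

The heavy-traffic scaling of Di Crescenzo et al.\ (2012) multiplies the states by $\varepsilon$ and takes
\[
 \lambda=\frac{\widehat\lambda}\varepsilon+\frac{\sigma^2}{2\varepsilon^2},\qquad
 \mu=\frac{\widehat\mu}\varepsilon+\frac{\sigma^2}{2\varepsilon^2}.
\]
It replaces the random walk by a Wiener process $\widetilde X(t)$ with drift $\widehat\lambda-\widehat\mu$ and infinitesimal variance $\sigma^2>0$. Let $X(t)$ be obtained from $\widetilde X(t)$ by the catastrophes and repairs of Section 2, with $X(0)=0$. Its moments are $E[X(t)^j\,{\bf 1}_{\{X(t)\neq F\}}]$.

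\begin{proposition}\label{pr:diff}
Each of the following properties holds if and only if the repair law is $(k,T)$-settling:
\begin{itemize}
\item[(i)] for $\widehat\lambda\neq\widehat\mu$, the first $k$ moments of $X(t)$ are constant on $[T,\infty)$;
\item[(ii)] for $\widehat\lambda=\widehat\mu$, the first $2k$ moments of $X(t)$ are constant on $[T,\infty)$;
\item[(iii)] for $\lambda=\mu$, the first $2k$ moments of $N(t)$ are constant on $[T,\infty)$.
\end{itemize}
\end{proposition}

\begin{proof}
In each case the process without catastrophes has moment generating function $e^{t\Lambda(\theta)}$, with $\Lambda(0)=0$. As in (\ref{eq:triang}), the $j$th moment with catastrophes is $\sum_{i=1}^j(\Lambda^i)^{(j)}(0)\,a_i(t)$. In case (i) we have $\Lambda'(0)\neq0$, so the coefficient of $a_j$ is nonzero. In the other two cases $\Lambda$ is even and $\Lambda''(0)>0$. The odd moments then vanish, and the moment of order $2j$ is a combination of $a_1,\ldots,a_j$ in which $a_j$ has a nonzero coefficient. Thus each property says that $a_1,\ldots,a_k$ are constant on $[T,\infty)$.
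\end{proof}

The results of Sections 2 and 3 therefore carry over to these cases. In particular, the queue and its approximation have exactly the same settling times for every $\varepsilon>0$.

\section{Remarks on the monotonicity of the mean}

We return to (\ref{eq:old}), which is monotone exactly when $\rho\leq1$. Ageing properties have long been used to prove monotonicity in renewal theory (see Brown 1980), and they also explain this threshold. A law is new better than used (NBU) if $S(s+t)\leq S(s)S(t)$ for all $s,t\geq0$. It is new worse than used (NWU) if the reverse inequality holds.

\begin{theorem}\label{th:mono}
Let $\lambda>\mu$.
\begin{itemize}
\item[(i)] If the repair law is NBU and $\rho\leq1$, then $M_1$ is nondecreasing.
\item[(ii)] If the repair law is NWU and $\rho>1$, then $M_1$ is not monotone.
\item[(iii)] For any repair law, if $M_1$ is nondecreasing then $\rho\leq e-1$. The only law with $M_1$ nondecreasing and $\rho=e-1$ is $S_{1,1}$.
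\item[(iv)] If the repair law is $(k,T)$-settling, then $M_1'$ changes sign at least $k-1$ times.
\end{itemize}
\end{theorem}

\begin{proof}
The function $Y(t)=e^ta_1'(t)$ is continuous, has the sign of $M_1'$, and satisfies $Y(0)=1$. Put $K(t)=e^tS(t)$. By (\ref{eq:Phi}), for $z>1$,
\begin{equation}
 Y^*(z)=\frac{\Phi(z-1)}z=\frac1{z\,[1+K^*(z)]}\,.
 \label{eq:Y}
\end{equation}
Define
\[
 \Delta(t)=\int_0^te^s\,[S(s)S(t-s)-S(t)]\dd s=(K*S)(t)-K(t)+S(t).
\]
Then $1-\Delta^*=(1+K^*)(1-S^*)$, so (\ref{eq:Y}) is equivalent to
\begin{equation}
 Y(t)=1-\int_0^tS(s)\dd s+(\Delta*Y)(t).
 \label{eq:volterra}
\end{equation}

In case (i), both the kernel $\Delta$ and the forcing term of (\ref{eq:volterra}) are nonnegative, and hence $Y\geq0$.

In case (ii) we have $\Delta\leq0$. If $Y$ were nonnegative, (\ref{eq:volterra}) would give $Y(t)\leq1-\int_0^tS$, which is negative for large $t$. So $Y$ takes both signs.

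For (iii), the term $s=0$ in (\ref{eq:aj}) gives $a_1(1)\geq1/e$. If $a_1$ is nondecreasing, its limit is $\Phi(0)$, and thus
\[
 \frac1{1+\rho}\geq a_1(1)\geq\frac1e\,.
\]
Equality forces $a_1$ to be constant on $[1,\infty)$, and Theorem \ref{th:mean} completes the argument.

In case (iv), $Y$ vanishes beyond $T$. By (\ref{eq:Y}) and Proposition \ref{pr:crit}, it is orthogonal to all polynomials of degree at most $k-2$. If it had at most $k-2$ sign changes, a nonzero polynomial $Q$ of such a degree would satisfy $QY\geq0$, and then $\int QY>0$. This is a contradiction.
\end{proof}

Exponential laws are both NBU and NWU. Hence (i) and (ii) recover the criterion of Di Crescenzo et al.\ (2012), and the constant $1$ is the best possible in each. By (iii), the mean cannot be monotone if the system works for less than a fraction $1/e$ of the time in the steady state, whatever the repair law.

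\end{document}
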